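\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wcl}{w^{*}\text{-}\operatorname{cl}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\co}{co}

\title{Primal and Dual Characterizations for Farkas type Lemmas\\
in Terms of Norm Closedness and Closedness along Lines}
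\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinh, Goberna and Volle characterized the Farkas lemma for a convex function
$f$ on a convex set $C\cap\A^{-1}(D)$, where $\A:X\to Y$ is linear, through the
closedness of a primal set and through the $w^*$-closedness of a dual set. We
show that weaker closedness properties already characterize it. If $X$ is any
Banach space and $Y$ is metrizable, the stable Farkas lemma holds if and only if
the dual set is \emph{norm} closed, and if and only if this set is closed
\emph{on every line} and its norm closure lies in its affine hull. The same is
true on each open convex set of perturbations that meets the dual set. The proof
rests on an extension of the Krein--\v{S}mulian theorem: in a dual Banach space,
a norm closed convex set that is $w^*$-$\sigma$-compact is $w^*$-closed. For a
single function $f$, we determine the closed convex sets $D$ in Fr\'echet spaces
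for which the primal criterion can always be tested along lines, and we show
that the analogous property of the dual criterion characterizes reflexivity. As
an application, solvability of the dual problem on an open set of linear
perturbations forces the duality gap to vanish there.
\end{abstract}

\section{Introduction}

Our results are most easily described for the homogeneous Farkas lemma. Let
$\A:X\to Y$ be a bounded operator between Banach spaces, with adjoint $\A^{\#}$,
and let $Q\subset Y$ be a closed convex cone with positive dual cone $Q^+$. The
statements

\smallskip
(i) $\A x\in Q\Longrightarrow\langle a',x\rangle\ge0$,

(ii) $a'\in\A^{\#}(Q^+)$
\smallskip

\noindent are equivalent for every $a'\in X'$ exactly when $\A^{\#}(Q^+)$ is
$w^*$-closed. For $Q=\{0\}$, Banach's closed range theorem allows one to replace
the $w^*$-topology by the norm topology, even if $X$ is not reflexive. We shall
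see that this is so for every $Q$ (Corollary~\ref{cor:cone}). There is also a
reduction on the primal side. If $Q-Q=Y$, a given $a'$ satisfies (ii) as soon as
it is bounded below on each of the sets $\{x:\A x\in y+Q\}$, with no uniformity
in $y$ (Corollary~\ref{cor:slope}).

We turn to the general setting, which is that of Dinh, Goberna and Volle
\cite{DGV}. Throughout, $X$ and $Y$ are real locally convex Hausdorff spaces
(lcHtvs) with duals $X'$ and $Y'$, $\A:X\to Y$ is linear and continuous,
$C\subset X$ and $D\subset Y$ are nonempty convex sets, and $f$ is a proper
convex function on $X$. We write $f^*$ for the conjugate of $f$, and $\delta_C$,
$\sigma_C$ for the indicator and support functions of $C$. The data are called
\emph{closed} if $C$, $D$ and $\epi f$ are closed, and \emph{feasible} if
$C\cap\A^{-1}(D)\cap\dom f\neq\emptyset$. The statement

\smallskip
$(\cA)$\quad $x\in C\cap\A^{-1}(D)\Longrightarrow f(x)\ge0$
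\smallskip

\noindent follows from either of the certificates

\smallskip
$(\cB)$\quad $\exists(u',v',\lambda)\in X'\times X'\times Y'$:\
$u'+v'+\A^{\#}\lambda=0$ and $f^*(u')+\sigma_C(v')+\sigma_D(\lambda)\le0$,

$(\cB_0)$\quad $\exists\lambda\in Y'$:\
$f(x)+\langle\lambda,\A x\rangle\ge\sigma_D(\lambda)$ for all $x\in C$.
\smallskip

\noindent The converse implications are governed by the convex sets
\begin{align*}
\cF&:=\{(x-v,\A x-d,r):x\in C,\ d\in D,\ (v,r)\in\epi f\},\\
\cF_0&:=\{(\A x-d,r):x\in C,\ d\in D,\ (x,r)\in\epi f\},\\
\cS&:=\epi f^*+\epi\sigma_C+\{(\A^{\#}\lambda,r):(\lambda,r)\in\epi\sigma_D\}.
\end{align*}
The last one is denoted by $\epi f^*+K$ in \cite{DGV}. Following Bo\c{t}
\cite{Bot}, a set $P$ is \emph{closed regarding} $V$ if every point of $V$ in
the closure of $P$ belongs to $P$. The three characterizations proved in
\cite[Sections 2 and 3]{DGV} are as follows.

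\begin{itemize}
\item[(C1)] $(\cA)\Longleftrightarrow(\cB)$ if and only if $\R_+\cF$ is closed
regarding $\{(0_X,0_Y,-1)\}$.
\item[(C2)] When $C\cap\dom f\ne\emptyset$, $(\cA)\Longleftrightarrow(\cB_0)$ if
and only if $\R_+\cF_0$ is closed regarding $\{(0_Y,-1)\}$.
\item[(C3)] For closed feasible data, $(\cA)\Longleftrightarrow(\cB)$ if and
only if $\cS$ is $w^*$-closed regarding $\{(0_{X'},0)\}$.
\end{itemize}

For $(x',r)\in X'\times\R$, let $(\cA_{x',r})$ and $(\cB_{x',r})$ be the
statements $(\cA)$ and $(\cB)$ for the function $f-x'+r$. Thus $(\cB_{x',r})$
means that $(x',r)\in\cS$. We say that \emph{Farkas' lemma holds on}
$V\subset X'\times\R$ if $(\cA_{x',r})\Longleftrightarrow(\cB_{x',r})$ for each
$(x',r)\in V$. The case $V=X'\times\R$ is the \emph{stable} Farkas lemma.
Passing from $f$ to $f-x'+r$ translates $\cS$ by $-(x',r)$. So, for closed
feasible data, (C3) says that
\begin{equation}\label{eq:C3}
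\text{Farkas' lemma holds on }V\iff\cS\text{ is $w^*$-closed regarding }V.
\end{equation}

We want to replace the closures in these criteria by smaller ones. The
\emph{linear closure} of a convex set $P$ is
\[
\lin P:=\{z:\exists p\in P\text{ such that }(1-t)z+tp\in P
\text{ for all }t\in\,]0,1]\}.
\]
We call $P$ \emph{linearly closed regarding} $V$ if $V\cap\lin P\subset P$, and
\emph{linearly closed} if $\lin P=P$, that is, if $P$ meets every line in a
closed set. The linear closure is contained in the affine hull $\aff P$ and in
the closure of $P$ for any vector topology.

Criteria in terms of $w^*$-closedness are standard in convex duality; see
\cite{BJ,Bot}, and \cite{JKL,JL} for the stable Farkas lemma. Volle and Barro
\cite{VB} gave primal and dual criteria for general perturbation functions, and
Dinh, Goberna, Long and Volle \cite{DGLV} extended them to robust problems. Both
papers use the same kinds of closure as (C1)--(C3). Khanh, Khoa and Mo
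\cite{KKM} give algebraic conditions for conic linear programs in dual pairs.
These conditions amount to weak closedness, and the linear closure is shown
there to be contained in the relevant weak closure. Pouchol, Tr\'elat and Zhang
\cite{PTZ} dispense with closedness in Hilbert spaces by replacing $(\cA)$ with
a stronger, quantitative inequality. It is classical that the linear and
topological closures of a convex set agree in finite dimensions and for sets
with interior points \cite{Holmes}. In the dual of a nonreflexive space, by
contrast, the $w^*$-closure of a convex set may be unreachable even by iterating
limits of bounded nets finitely many times \cite{Ost,Silber}.

The main novelty of this paper is that the $w^*$-topology can be removed from
\eqref{eq:C3} in every Banach space. Section~\ref{sec:primal} reduces (C1) and
(C2) to closedness along lines (Theorem~\ref{th:primal}) and identifies the sets
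$D$ for which the reduction of (C2) is always possible (Theorem~\ref{th:D}).
Section~\ref{sec:dual} contains the extension of the Krein--\v{S}mulian theorem
(Proposition~\ref{prop:key}), which is new to our knowledge, and the main result
(Theorem~\ref{th:main}). It also treats Fr\'echet spaces
(Proposition~\ref{prop:frechet}) and the case where $V$ is a singleton
(Theorem~\ref{th:refl}). Unlike (C1)--(C3), these results require completeness
and metrizability assumptions, and we give examples showing that such
assumptions are needed. Section~\ref{sec:systems} considers linear infinite
systems, and Section~\ref{sec:appl} gives an application to strong duality.

\section{Primal characterizations by closedness along lines}\label{sec:primal}

We use Ursescu's theorem \cite{Urs} (see also \cite[Section 1.3]{Zal}): if a
multifunction $R$ from a Fr\'echet space to a barrelled space has closed convex
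graph and absorbing range, and $0\in R(0)$, then $R$ maps neighborhoods of $0$
onto neighborhoods of $0$. The series argument in the next proof is adapted from
the classical proof that positive functionals are continuous (see \cite{Bor87}).
For sets that are monotone with respect to a cone, a related passage from
directional to topological closedness appears in \cite{DK}.

\begin{lemma}\label{lem:lin}
Let $M$ be a nonempty closed convex subset of a Fr\'echet space, $L$ a
continuous affine map from that space into a lcHtvs, and $P\supset L(M)$ a
convex set. Assume that the subspace parallel to $\aff P$ is barrelled and that
$\aff L(M)$ has finite codimension in $\aff P$. Then
$\overline P\cap\aff P=\lin P$.
\end{lemma}

\begin{proof}
After translations, $0\in M$ and $L$ is linear. Put $Z:=\spn P$ and choose
$p_1,\dots,p_k\in P$ that span $Z$ together with $L(M)$. Replace $M$ by
$M\times\{t\in\R^k_+:\sum t_i\le1\}$ and $L$ by
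$(m,t)\mapsto\frac12(Lm+\sum t_ip_i)$. We may thus assume that $L(M)$ spans $Z$.
The symmetric convex set $L(M)-L(M)$ is then absorbing in $Z$.

Let $(U_n)_{n\ge1}$ be a decreasing base of neighborhoods of $0$ in the
Fr\'echet space. Apply Ursescu's theorem to $(a,b)\mapsto\{La-Lb\}$, with domain
$M\times M$. It shows that $L(M\cap U_n)-L(M\cap U_n)$ is a neighborhood of $0$
in $Z$. Given $z\in\overline P\cap Z$, we can therefore write
\[
z=z_n+4^{-n}(La_n-Lb_n),\qquad z_n\in P,\quad a_n,b_n\in M\cap U_n .
\]
Since $b_n\to0$, the series $b:=\sum_{n\ge1}2^{-n}b_n$ converges. Both $b$ and
$c_n:=b-2^{-n}b_n$ lie in $M$, because $M$ is closed, convex and contains $0$.
With $p:=\frac12Lb\in P$ we get
\[
z+2^{1-n}p=z_n+4^{-n}La_n+2^{-n}Lc_n\in(1+2^{1-n})P .
\]
So $(1-t)z+tp\in P$ for arbitrarily small $t>0$, and by convexity for all
$t\in\,]0,1]$. Hence $z\in\lin P$. The reverse inclusion is clear.
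\end{proof}

\begin{theorem}[1st primal characterization]\label{th:primal}
Let $X$ and $Y$ be Fr\'echet spaces and let the data be closed.

{\rm(a)} Assume that the span of $\{(x-v,\A x-d):x\in C,\ v\in\dom f,\ d\in D\}$
is closed. Then $(\cA)\Longleftrightarrow(\cB)$ if and only if $\R_+\cF$ is
linearly closed regarding $\{(0_X,0_Y,-1)\}$.

{\rm(b)} Assume that $C\cap\dom f\ne\emptyset$ and that the span of
$\A(C\cap\dom f)-D$ is closed. Then $(\cA)\Longleftrightarrow(\cB_0)$ if and
only if $\R_+\cF_0$ is linearly closed regarding $\{(0_Y,-1)\}$.
\end{theorem}

\begin{proof}
(a) The set $\cF$ is a continuous linear image of $C\times D\times\epi f$. If
$Z$ is the span in the statement, then $\aff(\R_+\cF)=\spn\cF=Z\times\R$. This
is a closed, hence barrelled, subspace in which $\aff\cF$ has codimension at
most one. By Lemma~\ref{lem:lin}, $\overline{\R_+\cF}=\lin(\R_+\cF)$, and (C1)
applies.

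(b) Argue in the same way with the closed convex set
$(\epi f\cap(C\times\R))\times D$, and use (C2).
\end{proof}

The hypotheses concern the \emph{span} of a set, whereas qualification
conditions of Attouch--Brezis type concern the cone that it generates. They
always hold in finite dimensions, so they do not imply Farkas' lemma. In the
next theorem nothing beyond convexity is asked of $C$ and $f$.

\begin{theorem}[2nd primal characterization]\label{th:D}
Let $D$ be a nonempty closed convex subset of a Fr\'echet space $Y$. The
following statements are equivalent:

{\rm(i)} $\spn D$ has finite codimension in $Y$.

{\rm(ii)} For all $X,\A,C,f$ with $C\cap\dom f\neq\emptyset$, one has
$(\cA)\Longleftrightarrow(\cB_0)$ if and only if $\R_+\cF_0$ is linearly closed
regarding $\{(0_Y,-1)\}$.

{\rm(iii)} The same holds whenever $C=X=\ell_2$ and $f\in X'$.
\end{theorem}

\begin{proof}
$[\mathrm{(i)}\Longrightarrow\mathrm{(ii)}]$ Fix $x_0\in C\cap\dom f$. Take
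$P=\R_+\cF_0$, $M=D\times\R_+$ and $L(d,r)=(\A x_0-d,f(x_0)+r)$. Then
$\aff L(M)$ has finite codimension in $Y\times\R$. So does the subspace
$\aff P$, which is therefore barrelled \cite[\S27.1]{Koethe}. Since
$(0_Y,-1)\in\aff P$, the conclusion follows from Lemma~\ref{lem:lin} and (C2).

$[\mathrm{(ii)}\Longrightarrow\mathrm{(iii)}]$ This is obvious.

$[\mathrm{(iii)}\Longrightarrow\mathrm{(i)}]$ Suppose that $W:=\spn D$ has
infinite codimension. We construct $a'\in X'$ and a null sequence
$(w_n)_{n\ge0}$ in $Y$ such that the continuous operator
$\A\xi:=\sum_{n\ge0}4^{-n}\xi_nw_n$ on $X=\ell_2$ satisfies
\begin{equation}\label{eq:bad}
a'=0\text{ on }\A^{-1}(W),\qquad a'\notin\A^{\#}(Y').
\end{equation}

If $W$ is closed, a biorthogonal sequence for $Y/W$ provides $w_n\in Y$ and
$\lambda_n\in W^\perp$ with $\langle\lambda_n,w_m\rangle\ne0$ exactly when
$n=m$. Rescale so that $w_n\to0$. Then $\A^{-1}(W)=\{0\}$. The functional
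$a'=(2^{-n})_n$ is not of the form $\A^{\#}\lambda$, since this would give
$\langle\lambda,w_n\rangle=2^n$.

If $W$ is not closed, pick $w_0\in\overline W\setminus W$ and $w_1\in D$. As $Y$
is metrizable, there are $w_n\in D-w_1$, $n\ge2$, such that $w_0$ lies in the
closed span of $\{w_n:n\ge1\}$. Shrink them so that $w_n\to0$. For $\|\xi\|\le1$,
both sums $\sum_{n\ge2}4^{-n}\xi_n^{\pm}w_n$ belong to $D-w_1\subset W$. Hence
$\A\xi\in W$ if and only if $\xi_0=0$. Put $\langle a',\xi\rangle:=\xi_0$. If
$a'=\A^{\#}\lambda$, then $\lambda$ vanishes at $w_n$ for all $n\ge1$ but not at
$w_0$, which is impossible. This proves \eqref{eq:bad} in both cases.

Now take $f=a'$ and $C=X$. By \eqref{eq:bad}, $(\cA)$ holds. On the other hand
$(\cB_0)$ fails, since it would force $a'=-\A^{\#}\lambda$. The formula
$\ell(\A\xi+w):=\langle a',\xi\rangle$ defines a linear form on $\A(X)+W$. Its
epigraph is a linearly closed convex cone that contains $\cF_0$ and misses
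$(0_Y,-1)$. Thus $(0_Y,-1)\notin\lin(\R_+\cF_0)$, and (iii) fails.
\end{proof}

These criteria have a simple meaning in terms of the value function
\[
\varphi(y):=\inf\{f(x):x\in C,\ \A x\in y+D\}.
\]

\begin{corollary}\label{cor:slope}
Let $C\cap\dom f\neq\emptyset$, and assume either the hypotheses of
Theorem~\ref{th:primal}{\rm(b)} or that $Y$ and $D$ are as in
Theorem~\ref{th:D}{\rm(i)}. Then $(\cB_0)$ holds if and only if
\[
\inf_{t>0}\frac{\varphi(ty)}{t}>-\infty\quad\text{for each }y\in Y .
\]
\end{corollary}

\begin{proof}
Let $P=\R_+\cF_0$. Statement $(\cA)$ means that $(0_Y,-1)\notin P$. So, by the
two theorems, $(\cB_0)$ fails exactly when $(0_Y,-1)\in\lin P$. As $P$ is a
cone, this says that $P$ contains a half-line $\{y\}\times\,]-\infty,r]$. For
$\rho<0$, the relation $(y,\rho)\in P$ implies that $\varphi(ty)\le t\rho$ for
some $t>0$, and it is implied by the corresponding strict inequality. Hence $P$
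contains such a half-line over $y$ if and only if
$\inf_{t>0}\varphi(ty)/t=-\infty$.
\end{proof}

\section{Dual characterizations by norm closedness and closedness along lines}
\label{sec:dual}

From now on, a bar over a subset of a dual Banach space denotes its \emph{norm}
closure. A set is \emph{$w^*$-$\sigma$-compact} if it is a countable union of
$w^*$-compact sets, and \emph{convexly $w^*$-$\sigma$-compact} if these sets can
be chosen convex.

\begin{lemma}\label{lem:sigma}
If $X$ and $Y$ are metrizable, then $\cS$ is convexly $w^*$-$\sigma$-compact.
\end{lemma}

\begin{proof}
The dual of a metrizable lcHtvs is the union of the polars of countably many
neighborhoods of $0$. Therefore the $w^*$-closed convex sets $\epi f^*$,
$\epi\sigma_C$ and $\epi\sigma_D$ are convexly $w^*$-$\sigma$-compact. This
property is preserved by finite sums and by $w^*$-continuous linear maps.
\end{proof}

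Let $E$ be a Banach space and $\B$ the closed unit ball of $E'$. For $y\in E'$
and $\rho>0$, consider the drop
\[
\Delta_\rho(y):=\co(\{y\}\cup\rho\B)=\{(1-t)y+tb:t\in[0,1],\ b\in\rho\B\}.
\]
We need two classical facts.

\begin{itemize}
\item[(D)] \emph{Dane\v{s}' drop theorem} \cite{Danes}. If $P\subset E'$ is norm
closed, $0<\rho<\operatorname{dist}(0,P)$ and $y\in P$, there is
$s\in\Delta_\rho(y)$ with $P\cap\Delta_\rho(s)=\{s\}$. We call a point $s$ with
the latter property a \emph{$\rho$-vertex} of $P$.
\item[(BR)] Let $G\subset E'$ be convex and $w^*$-compact. Let $s\in G$,
$e_0\in E$ and $\gamma>0$ satisfy
$\langle s,e_0\rangle\le\min_G\langle\cdot,e_0\rangle+\gamma^2$. Then there are
$y\in G$ and $e\in E$ with $\|y-s\|\le\gamma$, $\|e-e_0\|\le\gamma$ and
$\langle y,e\rangle=\min_G\langle\cdot,e\rangle$.
\end{itemize}

Fact (BR) is the Br\o ndsted--Rockafellar theorem \cite{BR} for the support
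function of $-G$ on $E$. The existence of such $w^*$-support points goes back to
Phelps \cite{Phelps}.

\begin{proposition}[Norm closedness versus $w^*$-closedness]\label{prop:key}
Let $E$ be a Banach space, $S\subset E'$ a convex $w^*$-$\sigma$-compact set,
and $V\subset E'$ a norm open convex set that meets $S$. If $S$ is norm closed
regarding $V$, then $S$ is $w^*$-closed regarding $V$.
\end{proposition}

For $V=E'$ this contains the Krein--\v{S}mulian theorem for Banach spaces, in
which the sets $S\cap n\B$ themselves are assumed $w^*$-compact. When $S$ is a
subspace, Baire's theorem applied to $S$ reduces the proposition to that
theorem. For a general convex set, we apply Baire's theorem instead to a part of
the boundary of $S$ that faces the point to be separated.

\begin{proof}
Write $S=\bigcup_nS_n$ with $S_n$ $w^*$-compact, and put $P:=\overline S$, so
that $P\cap V\subset S$. Let $z\in V\setminus S$. After a translation, $z=0$.
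Then $0\notin P$, and we fix $\rho_0>0$ with $2\rho_0\B\subset V\setminus P$. We
shall find $e\in E$ with $\inf_P\langle\cdot,e\rangle>0$, which gives
$0\notin\wcl S$.

\emph{Step 1: choice of a vertex.} Let $\Sigma$ be the set of points of $V$ that
are $\rho$-vertices of $P$ for some $\rho\in\,]0,\rho_0]$. For $y\in S\cap V$ we
have $\Delta_{\rho_0}(y)\subset V$, so $\Sigma\ne\emptyset$ by (D). The set
$\overline\Sigma\cap V$ is open in the complete metric space $\overline\Sigma$,
and it is covered by the norm closed sets $S_n$. By Baire's theorem and the
density of $\Sigma$ in $\overline\Sigma$, there are $n$, $s\in\Sigma$ and $r>0$
such that
\begin{equation}\label{eq:baire}
s+r\B\subset V,\qquad\Sigma\cap(s+r\B)\subset S_n .
\end{equation}
Choose $\rho$ with $0<2\rho\le\rho_0$ such that $s$ is a $2\rho$-vertex. Put
$\kappa:=2+\|s\|/\rho$ and $\eta:=r/\kappa$.

\emph{Step 2: thinner drops meet $P$ only near $s$.} We claim that
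\begin{equation}\label{eq:near}
\|p-s\|\le\kappa\|y-s\|\qquad\text{for all }y\in E'\text{ and }
p\in P\cap\Delta_\rho(y).
\end{equation}
Write $p=(1-t)y+tb$ with $t\in[0,1]$ and $\|b\|\le\rho$. If $t\rho>\|y-s\|$, then
\[
p=(1-t)s+t\Big(b+\frac{1-t}{t}(y-s)\Big)\in\Delta_{2\rho}(s),
\]
so $p=s$. Otherwise $t\le\|y-s\|/\rho$, and
$\|p-s\|\le\|y-s\|+t(\rho+\|s\|)\le\kappa\|y-s\|$.

\emph{Step 3: passage to $w^*$-limits.} The set
$G:=\wcl\big(P\cap(s+\eta\B)\big)$ is convex, $w^*$-compact, and contained in
$s+\eta\B$. We claim that
\begin{equation}\label{eq:meet}
P\cap\Delta_\rho(y)\neq\emptyset\qquad\text{for all }y\in G .
\end{equation}
Let first $y\in P\cap(s+\eta\B)$. By (D), $\Delta_\rho(y)$ contains a
$\rho$-vertex. This vertex lies in $s+r\B$ by \eqref{eq:near}, hence in $\Sigma$
and in $S_n$ by \eqref{eq:baire}. So $y$ belongs to the set
\[
\{y\in E':S_n\cap\Delta_\rho(y)\ne\emptyset\}.
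\]
This set is $w^*$-closed, being the projection along the compact factor
$[0,1]\times\rho\B$ of the closed set $\{(y,t,b):(1-t)y+tb\in S_n\}$. It
therefore contains $G$. Since $S_n\subset P$, \eqref{eq:meet} follows.

\emph{Step 4: separation from $G$.} Choose $\varepsilon\in\,]0,1/4]$ so small
that $\gamma:=\sqrt{\varepsilon\|s\|}$ satisfies
\begin{equation}\label{eq:gamma}
\kappa\gamma<\eta,\qquad\tfrac32\rho-\gamma(\|s\|+\eta)>\rho(1+\gamma).
\end{equation}
The set $M:=(1-\varepsilon)\Delta_{2\rho}(s)$ is convex and $w^*$-compact, and
$\frac32\rho\B\subset M\subset\Delta_{2\rho}(s)$. As $\|s\|>2\rho$, its elements
have norm at most $(1-\varepsilon)\|s\|$. Thus $s\notin M$, and so
$M\cap P=\emptyset$. For $y\in M$ we have $\Delta_\rho(y)\subset M$. Hence
\eqref{eq:meet} gives $M\cap G=\emptyset$. By strict separation in the
$w^*$-topology there is $e_0\in E$, $\|e_0\|=1$, with
\[
\min_G\langle\cdot,e_0\rangle>\max_M\langle\cdot,e_0\rangle
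\ge\max\big\{\tfrac32\rho,\ (1-\varepsilon)\langle s,e_0\rangle\big\}.
\]
In particular $\langle s,e_0\rangle\le\min_G\langle\cdot,e_0\rangle+\gamma^2$.
Let $y\in G$ and $e\in E$ be given by (BR). By \eqref{eq:gamma},
\[
m:=\min_G\langle\cdot,e\rangle=\langle y,e\rangle
\ge\tfrac32\rho-\gamma(\|s\|+\eta)>\rho\|e\| .
\]

\emph{Step 5: separation from $P$.} By \eqref{eq:meet} there is
$p\in P\cap\Delta_\rho(y)$. Since $\langle y,e\rangle=m>\rho\|e\|$, we have
$\langle p,e\rangle\le m$. By \eqref{eq:near} and \eqref{eq:gamma},
$\|p-s\|\le\kappa\gamma<\eta$. But $\langle\cdot,e\rangle\ge m$ on
$P\cap(s+\eta\B)$, which is a norm neighborhood of $p$ in $P$. So
$\langle p,e\rangle=m$, and $p$ is a local minimizer of $\langle\cdot,e\rangle$
on $P$. As $P$ is convex, $p$ is a global minimizer, and
$\inf_P\langle\cdot,e\rangle=m>0$.
\end{proof}

We shall also use this proposition in auxiliary spaces. Let $E$ be a lcHtvs and
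$G\subset E'$ a nonempty, symmetric, convex, $w^*$-compact set. Denote by $E'_G$
the span of $G$, normed by the gauge of $G$. By separation, $G$ consists of all
linear forms on $E$ dominated by the seminorm
$\sigma_G=\max_{y\in G}\langle y,\cdot\rangle$. So $E'_G$ is the dual of the
completion of $(E/\ker\sigma_G,\sigma_G)$. By compactness, the $w^*$-topology of
this duality agrees with that of $E'$ on each $kG$. If $S=\bigcup_nS_n\subset E'$
is convex and the $S_n$ are $w^*$-compact, then
$S\cap E'_G=\bigcup_{n,k}(S_n\cap kG)$. Proposition~\ref{prop:key} with $V=E'_G$
therefore gives
\begin{equation}\label{eq:disc}
S\cap E'_G\text{ is norm closed in }E'_G\ \Longrightarrow\
S\cap kG\text{ is $w^*$-compact for all }k>0 .
\end{equation}

\begin{lemma}\label{lem:linnorm}
Let $E$ and $G$ be as above, and let $S\subset E'$ be convex, linearly closed
and convexly $w^*$-$\sigma$-compact. If the norm closure of $S\cap E'_G$ in
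$E'_G$ is contained in $\aff S$, then $S\cap E'_G$ is norm closed in $E'_G$.
\end{lemma}

\begin{proof}
We may assume that $S\cap E'_G\neq\emptyset$ and, after a translation, that
$0\in S$. The convex hull of finitely many compact convex sets is compact. So
$S$ is the union of an increasing sequence of $w^*$-compact convex sets $S_n$
containing $0$. With $G_n:=S_n-S_n$ we have $\aff S=\bigcup_nnG_n$.

The set $S_n$ is closed in the Banach space $E'_{G_n}$ and spans it. Apply
Lemma~\ref{lem:lin} in this space, with $M=S_n$ and $L$ the identity. It shows
that the linearly closed convex set $S\cap E'_{G_n}$ is norm closed in
$E'_{G_n}$. By \eqref{eq:disc},
\begin{equation}\label{eq:pieces}
S\cap kG_n\text{ is $w^*$-compact for all }n\text{ and }k .
\end{equation}

Let $P$ be the closure of $S\cap E'_G$ in $E'_G$, and let $s_j\in S\cap E'_G$
converge to $z$ in $E'_G$. Consider the bounded operator $R:\ell_1\to E'_G$,
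$R\xi:=\sum_j\xi_js_j$. Splitting $\xi$ into its positive and negative parts
gives $R\xi\in\|\xi\|(P-P)\subset\aff S$. Hence the closed symmetric convex sets
$R^{-1}(nG_n)$ cover $\ell_1$. By Baire's theorem, one of them is a neighborhood
of $0$. Thus the whole sequence $(s_j)$ lies in a single set $kG_n$. Since
$s_j\to z$ in the $w^*$-topology, \eqref{eq:pieces} yields $z\in S$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Dual characterization of Farkas' lemma]\label{th:main}
Let $X$ be a Banach space, let $Y$ be metrizable, and let the data be closed and
feasible. Let $V\subset X'\times\R$ be a norm open convex set that meets $\cS$,
for instance $V=X'\times\R$. The following statements are equivalent:

{\rm(i)} $(\cA_{x',r})\Longleftrightarrow(\cB_{x',r})$ for every $(x',r)\in V$.

{\rm(ii)} $\cS$ is $w^*$-closed regarding $V$.

{\rm(iii)} $\cS$ is norm closed regarding $V$.

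{\rm(iv)} $\cS$ is linearly closed regarding $V$, and
$\overline{\cS}\cap V\subset\aff\cS$.
\end{theorem}

\begin{proof}
The equivalence of (i) and (ii) is \eqref{eq:C3}. The implications
$\mathrm{(ii)}\Longrightarrow\mathrm{(iii)}\Longrightarrow\mathrm{(iv)}$ follow
from $\lin\cS\subset\overline\cS\subset\wcl\cS$.

$[\mathrm{(iii)}\Longrightarrow\mathrm{(ii)}]$ Combine Lemma~\ref{lem:sigma}
with Proposition~\ref{prop:key} for $E=X\times\R$.

$[\mathrm{(iv)}\Longrightarrow\mathrm{(iii)}]$ Let $z\in\overline\cS\cap V$.
Take a closed ball $W\subset V$ centered at $z$, and put $S:=\cS\cap W$. This
set is convex, linearly closed and convexly $w^*$-$\sigma$-compact, and
$z\in\overline S$. Since the interior of $W$ meets $\cS$, we have
$\aff S=\aff\cS$. Hence $\overline S\subset\overline\cS\cap V\subset\aff S$.
Lemma~\ref{lem:linnorm}, with $G$ the unit ball of $X'\times\R$, gives $z\in S$.
\end{proof}

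\begin{remark}
The second condition in (iv) is automatic when $\aff\cS$ is norm closed. This is
the case if $C$ is bounded, or if $C$ is the positive cone of a Banach lattice,
because $\epi\sigma_C$ then spans $X'\times\R$. Farkas' lemma on $V$ is then
decided by the intersections of $\cS$ with lines alone.

The equivalence of (ii)--(iv) uses only convexity and the conclusion of
Lemma~\ref{lem:sigma}. It therefore also holds for the set $\epi f^*+\epi g^*$
of \cite{BJ}. Likewise it holds for the projection of $\epi F^*$ on $X'\times\R$
used in \cite{Bot,VB}, where $F$ is any perturbation function on $X\times Y$.
\end{remark}

\begin{corollary}[Closed range theorem for cones]\label{cor:cone}
Let $X$ be a Banach space, $Y$ be metrizable, and $Q\subset Y$ be a nonempty
closed convex cone. The following statements are equivalent:

{\rm(i)} $\A^{\#}(Q^+)$ is $w^*$-closed.

{\rm(ii)} $\A^{\#}(Q^+)$ is norm closed.

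{\rm(iii)} $\A^{\#}(Q^+)$ is linearly closed and its norm closure lies in its
span.
\end{corollary}

\begin{proof}
Take $f=0$, $C=X$, $D=Q$ and $V=X'\times\R$, so that
$\cS=(-\A^{\#}(Q^+))\times\R_+$.
\end{proof}

The failure of Farkas' lemma for a single function is also visible in the norm
topology.

\begin{corollary}
Let $X$ be a Banach space, $Y$ be metrizable, and the data be closed and
feasible. If $(\cA)$ holds and $(\cB)$ fails, then every segment from
$(0_{X'},0)$ to a point of $\cS$ meets the norm closure of
$\overline\cS\setminus\cS$.
\end{corollary}

\begin{proof}
Otherwise, by compactness, some open convex neighborhood $V$ of the segment
misses $\overline\cS\setminus\cS$. By Theorem~\ref{th:main}, Farkas' lemma holds
on $V$. This is a contradiction, since $(0_{X'},0)\in V$.
\end{proof}

The case $V=X'\times\R$ extends to Fr\'echet spaces, with the strong topology of
$X'\times\R$ in place of the norm topology.

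\begin{proposition}[Stable Farkas lemma in Fr\'echet spaces]\label{prop:frechet}
Let $X$ be a Fr\'echet space, $Y$ be metrizable, and the data be closed and
feasible. The following statements are equivalent:

{\rm(i)} The stable Farkas lemma holds.

{\rm(ii)} $\cS$ is sequentially closed in the strong topology.

{\rm(iii)} $\cS$ is linearly closed, and strong limits of sequences in $\cS$
belong to $\aff\cS$.
\end{proposition}

\begin{proof}
By \eqref{eq:C3}, (i) means that $\cS$ is $w^*$-closed. Hence
$\mathrm{(i)}\Longrightarrow\mathrm{(ii)}\Longrightarrow\mathrm{(iii)}$.

Assume (iii). Let $G$ be the polar of a symmetric convex neighborhood of $0$ in
$E=X\times\R$. Norm convergence in $E'_G$ implies strong convergence. So
$\cS\cap E'_G$ is norm closed in $E'_G$ by Lemmas~\ref{lem:sigma} and
\ref{lem:linnorm}, and $\cS\cap G$ is $w^*$-compact by \eqref{eq:disc}. The
Krein--\v{S}mulian theorem for Fr\'echet spaces \cite[IV.6.4]{Schaefer} states
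that a convex set with this property for all such $G$ is $w^*$-closed.
\end{proof}

We next show that the hypotheses of Theorem~\ref{th:main} are needed.

\begin{example}\label{ex:spaces}
Take $f=0$, $C=X$, $D=\{0_Y\}$ and $V=X'\times\R$, with $\A$ injective. Then
$\cS=\A^{\#}(Y')\times\R_+$ is linearly closed, and $\wcl\cS=X'\times\R_+$.

(a) Let $X$ be a proper dense subspace of $\ell_2$, let
$a\in\ell_2\setminus X$, and let $\A$ be the restriction to $X$ of the quotient
map onto $Y=\ell_2/\R a$. Then $\A^{\#}(Y')=\{a\}^\perp$ is a norm closed
hyperplane. So $\mathrm{(iii)}\Longrightarrow\mathrm{(i)}$ fails for incomplete
$X$.

(b) Let $X=c_0$ and $H=\{\xi\in\ell_1:\sum\xi_n=0\}$. Let $\A$ be the identity
onto $Y=(c_0,\sigma(c_0,H))$. Then $\A^{\#}(Y')=H$. So the same implication
fails for nonmetrizable $Y$.

(c) If $X=Y=\ell_2$ and $\A$ is compact, then $\cS$ is not norm closed. So the
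second condition in (iv) cannot be omitted.
\end{example}

\begin{example}\label{ex:james}
Let $X$ be any nonreflexive Banach space. Write $X=H\oplus\R e$ with $H$ a
closed hyperplane. By James' theorem \cite{James}, some $h\in H'$ of norm one
does not attain its norm. Take $Y=\R$, $D=\{0\}$ and, for $u\in H$ and $t\in\R$,
\[
C:=\{u+te:\|u\|\le t\le1\},\qquad\A(u+te):=h(u)-t,\qquad f(u+te):=-t .
\]
Then $C\cap\A^{-1}(D)=\{0_X\}$, so $(\cA)$ holds. Choose $x_n=u_n+e$ with
$\|u_n\|=1$ and $h(u_n)\to1$. Thus $x_n\in C$ and $\A x_n\to0$. If
$(x',r)\in\cS$, with associated decomposition $x'=u'+v'+\A^{\#}\lambda$, then
\[
r\ge f^*(u')+\sigma_C(v')\ge\langle u'+v',x_n\rangle+1
=\langle x',x_n\rangle-\lambda\A x_n+1 .
\]
Hence $r\ge1-(1+\|e\|)\|x'\|$ on $\overline\cS$. In particular
$(0_{X'},0)\notin\overline\cS$, and $(\cB)$ fails. The choice
$(u',v',\lambda)=(f,-f,0)$ shows that $\{0_{X'}\}\times[1,+\infty[\,\subset\cS$.

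So $\cS$ is norm closed regarding the line $\{0_{X'}\}\times\R$, which meets
$\cS$. It is also norm closed regarding a small open ball around the origin.
Farkas' lemma holds on neither set. Consequently, in Theorem~\ref{th:main} one
can drop neither the openness of $V$ nor the condition $V\cap\cS\ne\emptyset$.
\end{example}

For the singleton appearing in (C3), reflexivity is exactly what is required.

\begin{theorem}[Dual characterization at a single point]\label{th:refl}
For a Banach space $X$ the following statements are equivalent:

{\rm(i)} $X$ is reflexive.

{\rm(ii)} For all closed feasible data with $Y$ metrizable and $\aff\cS$ norm
closed, one has $(\cA)\Longleftrightarrow(\cB)$ if and only if $\cS$ is linearly
closed regarding $\{(0_{X'},0)\}$.
\end{theorem}

\begin{proof}
$[\mathrm{(i)}\Longrightarrow\mathrm{(ii)}]$ Fix $z\in\cS$. By
Lemma~\ref{lem:sigma}, $\cS-z$ is the union of an increasing sequence of
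$w^*$-compact convex sets $S_n$ containing $0$. The Banach space $\aff\cS-z$ is
the union of the closed sets $n(S_n-S_n)$. By Baire's theorem it is spanned by a
single $S_n$. Lemma~\ref{lem:lin} now gives $\lin\cS=\overline\cS$. Since $X$ is
reflexive and $\cS$ is convex, $\overline\cS=\wcl\cS$. It remains to apply (C3).

$[\mathrm{(ii)}\Longrightarrow\mathrm{(i)}]$ If $X$ is not reflexive, consider
Example~\ref{ex:james}. There $C$ is bounded, so $\aff\cS=X'\times\R$. Moreover
$(0_{X'},0)\notin\lin\cS$, while $(\cA)$ holds and $(\cB)$ fails.
\end{proof}

\begin{remark}
For reflexive $X$ and data as in (ii), we have shown that $\wcl\cS=\lin\cS$.
Thus $(\cA)$ holds if and only if there is one pair $(x',r)$ such that
$(\cB_{tx',tr})$ holds for all $t\in\,]0,1]$. This is an infinite-dimensional
counterpart of the limiting Lagrangian theorems in $\R^n$ (see \cite{Jer}).
\end{remark}

\section{Characterizations for linear infinite systems}\label{sec:systems}

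As in \cite[Section 4]{DGV}, consider the constraints
\begin{equation}\label{eq:system}
x\in C,\qquad\alpha_t\le\langle a_t',x\rangle\le\beta_t\quad(t\in T).
\end{equation}
They correspond to $Y=\R^T$, $\A x=(\langle a'_t,x\rangle)_{t\in T}$ and
$D=\prod_{t\in T}[\alpha_t,\beta_t]$. The multipliers range over the space
$Y'=\R^{(T)}$ of finitely supported families. Let $N$ be the convex cone
generated by the points $(a_t',\beta_t)$ and $(-a_t',-\alpha_t)$, $t\in T$. By
\cite[Section 4]{DGV},
\[
\cS=\epi f^*+\epi\sigma_C+N .
\]
The space $Y$ is not metrizable when $T$ is uncountable. However,
Proposition~\ref{prop:key} does not require the compact pieces to be convex, and
this allows us to treat continuous systems.

\begin{corollary}
Let $X$ be a Banach space, and let the data of \eqref{eq:system} be closed and
feasible. Assume that $T$ is a $\sigma$-compact topological space and that
$t\mapsto(a'_t,\alpha_t,\beta_t)$ is $w^*$-continuous. Let $V$ be a norm open
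convex set that meets $\cS$. Then Farkas' lemma holds on $V$ if and only if
$\epi f^*+\epi\sigma_C+N$ is norm closed regarding $V$.
\end{corollary}

\begin{proof}
Write $T$ as an increasing union of compact sets $T_n$. The set
$\Gamma_n:=\{(a'_t,\beta_t),(-a'_t,-\alpha_t):t\in T_n\}$ is $w^*$-compact, and
so is the sum of $n$ copies of $[0,n]\Gamma_n$. The union of these sums is $N$.
Hence $\cS$ is $w^*$-$\sigma$-compact, and we conclude by
Proposition~\ref{prop:key} and \eqref{eq:C3}.
\end{proof}

For countable systems there is also a primal criterion. We state it for
one-sided inequalities, into which \eqref{eq:system} can be split.

\begin{corollary}
Let $T$ be countable and $C\cap\dom f\ne\emptyset$. The following statements are
equivalent:

{\rm(i)} There is $\lambda\in\R^{(T)}_+$ with
$f(x)+\sum_t\lambda_t(\langle a'_t,x\rangle-\beta_t)\ge0$ for all $x\in C$.

{\rm(ii)} For each $y\in\R^T$ there is $c\in\R$ such that, for all $\theta>0$,
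\[
x\in C,\quad\langle a'_t,x\rangle\le\beta_t+\theta y_t\ \ (t\in T)
\quad\Longrightarrow\quad f(x)\ge c\,\theta .
\]
\end{corollary}

\begin{proof}
The closed convex set $D=\prod_{t\in T}\,]-\infty,\beta_t]$ spans the Fr\'echet
space $\R^T$. Apply Corollary~\ref{cor:slope}.
\end{proof}

\section{Application to constrained convex minimization}\label{sec:appl}

For $x'\in X'$, consider the problem
\[
(\mathrm P_{x'})\qquad\inf\{f(x)-\langle x',x\rangle:x\in C,\ \A x\in D\}
\]
and its dual
\[
(\mathrm P'_{x'})\qquad\sup\{-f^*(u')-\sigma_C(v')-\sigma_D(\lambda):
u'+v'+\A^{\#}\lambda=x'\}.
\]
We call $(\mathrm P'_{x'})$ \emph{solvable} if its value is finite and attained.
Strong duality, which is characterized in \cite[Section 6]{DGV} by
$w^*$-closedness, consists of two requirements: dual attainment and the absence
of a gap. On open sets of perturbations, dual solvability implies the second
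one. Feasibility is not assumed in the next statement.

\begin{proposition}[Dual solvability implies strong duality]\label{prop:dual}
Let $X$ be a Banach space, $Y$ be metrizable, and the data be closed. Assume
that $(\mathrm P'_{x'})$ is solvable for all $x'$ in a nonempty norm open set
$\Omega\subset X'$. Then the data are feasible, and
\[
\inf(\mathrm P_{x'})=\max(\mathrm P'_{x'})\qquad\text{for all }x'\in\Omega .
\]
\end{proposition}

\begin{proof}
We may assume that $\Omega$ is an open ball. Put $V:=\Omega\times\R$ and
$g(x'):=-\max(\mathrm P'_{x'})$ for $x'\in\Omega$. By solvability,
$\cS\cap V=\epi g$, so $g$ is a finite convex function on $\Omega$. Write
$\cS=\bigcup_nS_n$ with $S_n$ $w^*$-compact. The projections of the sets $S_n$
on $X'$ are norm closed and cover $\Omega$, and $g$ is bounded above on the part
of $\Omega$ covered by each of them. By Baire's theorem, $g$ is bounded above on
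some ball, hence continuous on $\Omega$. Thus $\cS$ is norm closed regarding
$V$. By Proposition~\ref{prop:key}, it is $w^*$-closed regarding $V$.

Let $x'\in\Omega$ and $\varepsilon>0$. Since
$(x',g(x')-\varepsilon)\notin\wcl\cS$, there is $(x,\tau)\in X\times\R$ with
\[
\sup_{(z',r)\in\cS}\big(\langle z',x\rangle-\tau r\big)
<\langle x',x\rangle-\tau\big(g(x')-\varepsilon\big).
\]
Taking $(z',r)=(x',g(x'))$ shows that $\tau>0$, so we may assume $\tau=1$. By
the Fenchel--Moreau theorem, the left-hand side then equals
$f(x)+\delta_C(x)+\delta_D(\A x)$. Hence $x\in C\cap\A^{-1}(D)\cap\dom f$, and
\[
f(x)-\langle x',x\rangle<\max(\mathrm P'_{x'})+\varepsilon .
\]
Together with weak duality, this proves the assertion.
\end{proof}

\begin{corollary}[Stable strong duality]
Let $X$ be a Banach space, $Y$ be metrizable, the data be closed and feasible,
and $C$ be bounded. Then $\inf(\mathrm P_{x'})=\max(\mathrm P'_{x'})$ for all
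$x'\in X'$ if and only if the supremum in every $(\mathrm P'_{x'})$ is attained.
Moreover, each $x'$ with a positive duality gap is a norm limit of perturbations
for which the dual supremum is not attained.
\end{corollary}

\begin{proof}
Since $\sigma_C$ is finite and $f^*$ is proper, every dual value is greater than
$-\infty$. By feasibility and weak duality, it is less than $+\infty$. Apply
Proposition~\ref{prop:dual} with $\Omega=X'$ for the first assertion, and with
$\Omega$ a ball centered at $x'$ for the second.
\end{proof}

By Example~\ref{ex:james}, positive gaps with $C$ bounded occur in every
nonreflexive Banach space.

\end{document}
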